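# A Proof of the Hyvärinen–Oja Sign Criterion for Independent Component Analysis by Two Inequalities

Claude

*Autonomous unpublished manuscript*

Hyvärinen and Oja showed that, for whitened linear mixtures and a sufficiently smooth even function $F$, an independent component $s$ gives a local maximum or minimum of $E\{F(\mathbf w^T\mathbf x)\}$ on the unit sphere, according as $E\{sF'(s)-F''(s)\}$ is positive or negative. The usual proofs expand the contrast to second order or invoke a second-order test for constrained extrema. We give a short proof that does neither. After a suitable quadratic is subtracted from $F$, shrinking the component and adding the other components both move the contrast in the same direction, so the sizes of the two effects never have to be compared. Smoothness is taken to mean two continuous derivatives and the usual domination condition for differentiating under the expectation. Only one-variable calculus and dominated convergence are used.

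*Key words:* Independent Component Analysis, one-unit contrast functions, Hebbian learning, local extrema, concavity.

## 1 Introduction

### 1.1 The ICA Model

In Independent Component Analysis (ICA) [1,3], one tries to recover independent random variables from linear mixtures of them. After dimension reduction and whitening, the model is

$$\mathbf x=\mathbf A\mathbf s, \tag{1}$$

where $\mathbf A$ is an orthogonal matrix with columns $\mathbf a_1,\dots,\mathbf a_n$, and the independent components (ICs) $s_1,\dots,s_n$ are mutually independent, with zero mean and unit variance. In particular,

$$\mathbf a_i^T\mathbf x=s_i,\qquad E\{(\mathbf w^T\mathbf x)^2\}=\|\mathbf w\|^2 .$$

### 1.2 Hebbian-like Learning and the Sign Criterion

Let $F$ be an even function with derivative $f$. Hyvärinen and Oja [4] proposed to find one IC by stochastic gradient ascent or descent of the contrast

$$H(\mathbf w)=E\{F(\mathbf w^T\mathbf x)\} \tag{2}$$

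on the sphere $\|\mathbf w\|=1$. This gives the normalized Hebbian-like rule $\Delta\mathbf w\propto\pm\mathbf x f(\mathbf w^T\mathbf x)$. Their main theorem says that $\pm\mathbf a_i$ are local maxima if $E\{s_if(s_i)\}$ is larger than $E\{f'(s_i)\}$, and local minima if it is smaller. The same theorem underlies the use of general non-linearities in FastICA [2].

Our contribution is a simpler proof of this theorem, with its smoothness hypothesis made explicit. The idea is to arrange that the two expectations lie on opposite sides of zero. Each of the two signs then gives one inequality, and the theorem follows by chaining the two.

Section 2 reviews the earlier arguments, and section 3 explains the idea and states the theorem. Sections 4 to 6 contain a comparison, an example and a summary. The complete proof is Appendix A.

## 2 Expansions vs. Inequalities

The earlier proofs known to us all determine the second-order behaviour of $H$ on the sphere. They do so in one of two ways.

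The *coordinate approach* is that of [4], which refers to a related argument of Oja and Wang [6]. One computes the gradient and the Hessian of $H$ at $\mathbf a_i$ and writes the Taylor expansion in $n$ variables. One then solves the constraint for one coordinate, expands the resulting square root, and collects the terms of second order. Wei [10] uses an expansion of this kind at an arbitrary point of the sphere. Vrins, Pham and Verleysen [9] use one for the entropy contrast.

The *geometric approach* works on the sphere itself; see Shen, Kleinsteuber and Hüper [8] for this view of FastICA. It gives the shortest earlier argument that we know. Along a great circle through $\mathbf a_i$, the contrast is $E\{F(s_i\cos\theta+z\sin\theta)\}$, where $z$ is standardized and independent of $s_i$. At $\theta=0$ the first derivative vanishes and the second is $E\{f'(s_i)-s_if(s_i)\}$. An extremum along each great circle separately need not be a local extremum, so one finishes with the second-derivative test on a manifold. The expansion, with a remainder uniform over directions, is then contained in that test.

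We use *inequalities* instead, and the ingredients are familiar. Subtracting a multiple of $\|\mathbf w\|^2$ is how one forms a Lagrangian. Convexity was used to prove monotone convergence of ICA iterations by Regalia and Kofidis [7], and a quadratic shift is used to create convexity in the tensor power method of Kolda and Mayo [5]. The view of the output as one source contaminated by the others appears in [9]. That zero-mean noise lowers the mean of a concave function is Jensen's inequality. What we have not seen before is a shift chosen strictly between the two expectations, which splits the theorem into two unrelated one-variable statements.

## 3 The Sign Criterion

### 3.1 Smoothness of the Non-linearity

In [4], $F$ is required to be "sufficiently smooth", and $H$ is differentiated twice under the expectation. We use the standard condition that permits this.

**(S)** *The function $F$ is twice continuously differentiable, and a single integrable random variable bounds*

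$$|F(\mathbf w^T\mathbf x)|,\qquad \|\mathbf x\|\,|f(\mathbf w^T\mathbf x)|,\qquad \|\mathbf x\|^2|f'(\mathbf w^T\mathbf x)|$$

*for all $\mathbf w$ in some ball centred at $\mathbf a_i$.*

In this ball, $f(\mathbf w^T\mathbf x)$ and $f'(\mathbf w^T\mathbf x)$ are also integrable, because they are bounded where $\|\mathbf x\|\le1$. By dominated convergence, we may differentiate twice under the expectation there, and

$$\eta(\mathbf w):=E\{\|\mathbf x\|^2\,|f'(\mathbf w^T\mathbf x)-f'(s_i)|\}\to0\qquad\text{as }\mathbf w\to\mathbf a_i. \tag{3}$$

For example, suppose that $f'$ is continuous, that $|f'(u)|\le K(1+|u|^p)$ for some $p\ge0$, and that the ICs have finite absolute moments of order $p+2$. Then (S) holds, with a multiple of $1+\|\mathbf x\|^{p+2}$ as the bound. The learning functions $\tanh(2u)$ and $u\exp(-u^2/2)$ used in [4] have $p=0$, so they need no assumption beyond model (1). The cubic function needs only the fourth moments that define its contrast.

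### 3.2 Shrinkage and Noise

Put $G(u)=F(u)-\lambda u^2/2$ and $g=G'$. Replacing $F$ by $G$ changes the contrast on the sphere only by a constant, but it lowers both $E\{f'(s_i)\}$ and $E\{s_if(s_i)\}$ by $\lambda$. If the first of these is the smaller, we can therefore achieve

$$E\{g'(s_i)\}<0<E\{s_ig(s_i)\}. \tag{4}$$

For a unit vector $\mathbf w\ne\mathbf a_i$, the output is $cs_i+y$, where $c<1$ and $y$ is zero-mean noise independent of $s_i$. The right half of (4) says that *shrinking* $s_i$ slightly lowers the mean of $G$. The left half says that $G$ is concave on average, so that *adding a little noise* lowers the mean again. Making these two statements precise gives Theorem 1 of [4], in the following form.

**Theorem 1** *Let $\mathbf x$ follow the whitened model (1), and let $F$ be an even function satisfying (S) at $\mathbf a_i$. If*

$$E\{s_if(s_i)-f'(s_i)\}>0\qquad(\text{resp. }<0), \tag{5}$$

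*then $\mathbf a_i$ and $-\mathbf a_i$ are strict local maxima (resp. minima) of $E\{F(\mathbf w^T\mathbf x)\}$ on the unit sphere.*

See Appendix A for the proof. The ICs need not be bounded or symmetric, and they need not have densities.

## 4 Discussion

### 4.1 Which quadratic to subtract?

The customary choice is the Lagrange multiplier $\lambda=E\{s_if(s_i)\}$. It makes $\mathbf a_i$ an unconstrained critical point, and so leaves everything to be decided at second order. We take any $\lambda$ strictly between this value and $E\{f'(s_i)\}$. The radial derivative then stays non-zero, and its sign settles the shrinkage step. No curvature of the sphere has to be computed, since it is enough to know that $c<1$.

### 4.2 What has been saved?

Table 1 compares the three arguments. The earlier two obtain the leading term of $H(\mathbf w)-H(\mathbf a_i)$. This is more than the theorem asserts, and it is the reason why they need an expansion. Our proof determines only the sign of the difference. It has no Hessian matrix, no parametrization of the sphere, no remainder term and no appeal to an optimality test. Uniformity over directions is proved directly, by the one-line bound (A.3).

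**Table 1.** Ingredients of the proofs. All three use independence and differentiation under the expectation.

| Proof | Treatment of the constraint | Quantity found | Final step |
|---|---|---|---|
| Coordinates | Expansion of a square root | Gradient and Hessian | Taylor's theorem in $n$ variables, and collection of orders |
| Geometric | Parametrization by great circles | Hessian on the sphere | Second-derivative test on a manifold |
| Appendix A | Quadratic shift and $c<1$ | Signs of scalar derivatives | Monotonicity in one variable |

One could also read "sufficiently smooth" as just requiring that $H$ be twice continuously differentiable near $\mathbf a_i$, with derivatives given by differentiation under the expectation. The proof covers this reading too. It suffices to redefine $\eta(\mathbf w)$ as the spectral norm of $E\{\mathbf x\mathbf x^T[f'(\mathbf w^T\mathbf x)-f'(s_i)]\}$, for which (3) and (A.3) remain true.

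## 5 A worked example

Take two Laplace ICs, so that $E\{s_j^4\}=6$, and let $F(u)=u^4/4$. Then $E\{f'(s_1)\}=3$ and $E\{s_1f(s_1)\}=6$. For the output $cs_1+rs_2$ with $c^2+r^2=1$, the two steps can be computed exactly:

$$\begin{aligned}
\text{shrinkage:}\quad&E\{G(cs_1)\}-E\{G(s_1)\}=\tfrac12r^2(\lambda-3-3c^2),\\
\text{noise:}\quad&E\{G(cs_1+rs_2)\}-E\{G(cs_1)\}=\tfrac12r^2(3-\lambda).
\end{aligned}$$

Both are negative for all $c$ slightly below $1$ precisely when $3<\lambda<6$. With no shift, the noise step has the wrong sign. With the Lagrange multiplier $\lambda=6$, the shrinkage step has the wrong sign.

## 6 Conclusion

For whitened data and under condition (S), the theorem of Hyvärinen and Oja reduces to two one-variable inequalities. Its hypothesis says that some number lies strictly between $E\{f'(s_i)\}$ and $E\{s_if(s_i)\}$. Once the corresponding quadratic is removed from $F$, shrinkage and noise act in the same direction, and no expansion is needed.

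## Appendix A: Proof of Theorem 1

Write $\mathbf a=\mathbf a_i$ and $s=s_i$. Since $H$ is even, and replacing $F$ by $-F$ exchanges the two cases, it suffices to show that $\mathbf a$ is a strict local maximum when $E\{f'(s)\}<E\{sf(s)\}$. Choose $\lambda$ strictly between these numbers, and put $G(u)=F(u)-\lambda u^2/2$ and $g=G'$. Then $G$ also satisfies (S), with the same $\eta$, and

$$E\{g'(s)\}<0<E\{sg(s)\}. \tag{A.1}$$

Write a unit vector $\mathbf w\neq\mathbf a$ as $c\mathbf a+\mathbf v$, where $\mathbf v\perp\mathbf a$ and $c<1$. Then $\mathbf w^T\mathbf x=cs+y$, where $y=\mathbf v^T\mathbf x$ is a linear combination of the other ICs. Thus $y$ is independent of $s$, with mean $0$ and variance $\|\mathbf v\|^2$. On the sphere $E\{G(\mathbf w^T\mathbf x)\}=H(\mathbf w)-\lambda/2$, so it is enough to prove that, for $\mathbf w$ near $\mathbf a$,

$$E\{G(cs+y)\}\ \le\ E\{G(cs)\}\ <\ E\{G(s)\}. \tag{A.2}$$

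*Shrinkage.* The function $c\mapsto E\{G(cs)\}$ has derivative $E\{sg(s)\}>0$ at $c=1$. This gives the right inequality.

*Noise.* Let $\varphi(t)=E\{G(cs+ty)\}$ for $0\le t\le1$. By independence, $\varphi'(0)=E\{y\}E\{g(cs)\}=0$ and $E\{y^2g'(s)\}=\|\mathbf v\|^2E\{g'(s)\}$. Since $y^2\le\|\mathbf v\|^2\|\mathbf x\|^2$, we get

$$\varphi''(t)=E\{y^2g'(cs+ty)\}\le\|\mathbf v\|^2\big[E\{g'(s)\}+\eta(c\mathbf a+t\mathbf v)\big]. \tag{A.3}$$

The point $c\mathbf a+t\mathbf v$ is no farther from $\mathbf a$ than $\mathbf w$ is. By (3) and (A.1), the bracket is therefore negative for all $t\in[0,1]$ once $\|\mathbf w-\mathbf a\|$ is small enough. Hence $\varphi'\le0$ on $[0,1]$, and $\varphi(1)\le\varphi(0)$. This is the left inequality. ∎
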